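# ON CONVEX ITERATIONS FOR CONTINUOUS STRONG PSEUDOCONTRACTIONS: SELF-ADAPTIVE RULES AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a self-adaptive rule is needed to approximate the fixed point of a continuous strong pseudocontraction of a bounded closed convex set. We consider all iterations that form convex combinations of the starting point and earlier values of the mapping. In $c_0$, $\ell_1$, $C[0,1]$, $L^1[0,1]$ and a reflexive smooth space, every such iteration with prescribed coefficients fails for some mapping. A backtracking rule succeeds in every Banach space. For $1<q<\infty$, prescribed coefficients that work for all these mappings in $\ell_q(X)$ exist if and only if $X$ is superreflexive. We also show that Ishikawa's theorem fails for Hölder continuous pseudocontractions of a planar rectangle.

2020 *Mathematics Subject Classification.* 47H10, 47J25, 47H06, 46B07.

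*Key words and phrases.* Pseudocontractive mapping, Mann iteration, self-adaptive rule, superreflexive space.

## 1. Introduction

Let $X$ be a real Banach space and let $K\subset X$ be nonempty, bounded, closed and convex. We say that $f\in X^*$ *norms* $z$ if $\|f\|\le1$ and $f(z)=\|z\|$. For $k\in(0,1)$, a mapping $T:K\to K$ is a *$k$-strong pseudocontraction* if, for all $x,y\in K$,

$$f(Tx-Ty)\le k\|x-y\|\quad\text{for some } f \text{ that norms } x-y. \tag{1.1}$$

If $T$ is continuous, it has a unique fixed point [10]. We study the approximation of this point by *convex iterations*, that is, by sequences with $x_0\in K$ and

$$x_n\in\operatorname{conv}\{x_0,Tx_0,\dots,Tx_{n-1}\},\quad n\ge1. \tag{1.2}$$

**Special cases.** (i) The Mann iteration [14] is

$$x_{n+1}=(1-a_n)x_n+a_nTx_n,\quad a_n\in[0,1]. \tag{1.3}$$

(ii) The Ishikawa iteration [11] is

$$y_n=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n. \tag{1.4}$$

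It takes the form (1.2) when the points $y_n$ are listed too. So do its multistep variants and the Halpern and Bruck schemes anchored at $x_0$.

The classical convergence theorems for (1.3) assume uniformity either of the space or of the mapping. Chidume [6] treated continuous strong pseudocontractions in uniformly smooth spaces. In arbitrary Banach spaces, convergence is known for Lipschitz mappings [13] and uniformly continuous mappings [5]; see also [9]. For pseudocontractions ($k=1$) in Hilbert spaces, (1.3) can fail [8]. There, (1.4) converges for Lipschitz mappings of compact convex sets [11], and Bruck's regularized scheme [2] needs no Lipschitz condition.

Another line of work deals with mere continuity by adapting the coefficients to the mapping; see Zhou [20]. Zhang [19] inserts an Armijo search into (1.4) to treat split problems with continuous pseudocontractions in Hilbert spaces. The passage to (3.26)–(3.29) in [19] treats the accepted steps as bounded away from zero, although the search supplies no such bound. This suggests two questions. Can the search be replaced by well-chosen fixed coefficients? If not, can one at least limit in advance how much it slows the iteration down?

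The main purpose of this paper is to show that, for convex iterations in general Banach spaces, both answers are negative. Theorem 3.2 applies to every infinite $\ell_q$-sum or $c_0$-sum of non-superreflexive spaces. Given any rate tending to zero, it produces one continuous strong pseudocontraction that defeats all coefficients achieving that rate on the scalar mapping $s\mapsto s/2$. It does not matter how the coefficients are selected. Hence every prescribed convex iteration fails in these spaces (Corollary 3.3). We know of no published counterexample of this kind even for (1.3) with $a_n=1/(n+1)$.

The construction uses the given norm and leads to a characterization of superreflexivity (Theorem 3.5). Our contribution is the negative direction; Propositions 3.4 and 3.7 are included to show that it is sharp. We do not know whether a single divergent example exists inside every non-superreflexive space, without forming a sum. In such a space we prove only that there is no uniform bound on the number of evaluations.

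Two borrowed ideas enter the construction: the additive sequences of Brunel and Sucheston [4], and hard problems that reveal one coordinate per evaluation, as in Nemirovsky and Yudin [16]. No result of [19] is used.

## 2. Notations and Lemmas

A space $Z$ is *finitely representable* in $X$ if each finite-dimensional subspace of $Z$ embeds linearly in $X$ with distortion arbitrarily close to $1$. The space $X$ is *superreflexive* if every such Banach space $Z$ is reflexive. We write $s^+=\max\{s,0\}$.

**Lemma 2.1** ([10]). *A continuous strong pseudocontraction $T:K\to K$ has a unique fixed point.*

**Lemma 2.2** ([18]). *Let $d_n\ge0$ and $d_{n+1}\le(1-\gamma_n)d_n+\gamma_n\mu_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\mu_n\to0$. Then $d_n\to0$.*

**Lemma 2.3.**

(i) ([12]) *If $Z$ is not reflexive, there are $\theta>0$ and sequences $(z_i)$, $(f_j)$ in the unit balls of $Z$, $Z^*$ such that $f_j(z_i)=\theta$ for $j\le i$ and $f_j(z_i)=0$ for $j>i$.*

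(ii) ([3]) *Every bounded sequence has a subsequence $(z_i)$ such that, for all scalars $a_1,\dots,a_r$, the numbers $\|\sum_ia_iz_{n_i}\|$ converge as $n_1\to\infty$ with $n_1<\dots<n_r$.*

(iii) ([1, 17]) *If $X$ is superreflexive, its ultrapowers are reflexive and $\ell_q(X)$ is superreflexive for $1<q<\infty$. A Lipschitz curve in a reflexive space is differentiable almost everywhere.*

The next fact is standard.

**Lemma 2.4.** *If $T:K\to K$ is a continuous $k$-strong pseudocontraction, then (1.1) holds for every $f$ that norms $x-y$.*

*Proof.* For $t\in(0,1)$, Lemma 2.1 gives points $x_t=(1-t)x+tTx_t$ and $y_t=(1-t)y+tTy_t$. By (1.1), $\|x_t-y_t\|\le\frac{1-t}{1-tk}\|x-y\|$. If $f$ norms $x-y$, then

$$tf(Tx_t-Ty_t)=f(x_t-y_t)-(1-t)\|x-y\|\le tk\|x-y\|.$$

Since $K$ is bounded, $x_t\to x$ and $y_t\to y$ as $t\to0$. Divide by $t$ and pass to the limit. □

The following lemma is a form of the result of Brunel and Sucheston [4]. We prove the version that we need.

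**Lemma 2.5.** *Let $X$ be non-superreflexive and let $N\ge1$. There is a normed space $(E,|\cdot|)$, finitely representable in $X$, with a basis of unit vectors $u_1,\dots,u_N$ and coordinate functionals $u_i^*$, such that the operators*

$$Q_iz=z+u_i^*(z)(u_{i+1}-u_i),\quad 1\le i\le N,\qquad u_{N+1}:=0,$$

*have norm at most $1$. Moreover, $|\sum_iu_i^*(z)|\le|z|$ for all $z\in E$.*

*Proof.* Apply Lemma 2.3(i) and (ii) in a nonreflexive space finitely representable in $X$. Denote the limit in (ii) by $\sigma(a)$. Inserting zeros into a finite sequence $a$ does not change $\sigma(a)$, and

$$\theta\max_j\Big|\sum_{i\ge j}a_i\Big|\le\sigma(a)\le\sum_i|a_i|. \tag{2.1}$$

Splitting an entry into equal consecutive parts does not increase $\sigma$, since the result is an average of copies of $a$ with zeros inserted. Let $a^{[n]}$ arise by splitting every entry into $n$ equal parts. Then $|a|:=\lim_n\sigma(a^{[n!]})$ exists. It is a norm, satisfies (2.1), and is unchanged by inserting zeros. For sequences of a fixed length, both limits are uniform on the $\ell_1$-sphere, by equicontinuity. Thus this norm is finitely representable in $X$.

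Let $\tilde a$ arise from $a$ by replacing two adjacent entries $b,c$ by the single entry $b+c$. We claim that $|\tilde a|\le|a|$. Take factorials $n<r$. In $a^{[n]}$, keep the string of $2n$ entries coming from $b,c$ and split every other entry into $r/n$ equal parts. Insert $r-1$ zeros next to the string, and average over its $r$ possible translates. The average has $\sigma$-norm at most $\sigma(a^{[n]})$. Up to inserted zeros, its $\ell_1$-distance from $\tilde a^{[r]}$ is at most $4n(|b|+|c|)/r$. Letting $r\to\infty$ and then $n\to\infty$ proves the claim.

Let $(e_i)$ be the unit vector sequence. Set $u_i=(e_i-e_{N+1})/|e_1-e_2|$ and $E=\operatorname{span}\{u_1,\dots,u_N\}$. The operator $Q_i$ merges entries $i$ and $i+1$ and inserts a zero, so its norm is at most $1$. Finally, $Q_{N-1}\cdots Q_1z=(\sum_iu_i^*(z))u_N$, which gives the last assertion. □

The next lemma is the main tool. It shows that a strong pseudocontraction can imitate an expanding scalar mapping for any given finite number of evaluations.

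**Lemma 2.6.** *Let $X$ be non-superreflexive, $N\ge1$ and $\kappa\in(0,1)$. Let $\phi:\mathbb R\to[0,\infty)$ be nondecreasing and Lipschitz, with $\phi(0)=0$. There are linearly independent $v_1,\dots,v_N$ in the unit ball of $X$ with the following properties. Put*

$$m\Big(\sum_i\xi_iv_i\Big)=\sum_i\xi_i,\qquad C_n=\Big\{\sum_{i\le n}\xi_iv_i:\xi_i\ge0\Big\},\qquad C=C_N.$$

*There is a Lipschitz mapping $S:C\to C$ such that:*

(i) *$(1-\kappa)|m(z)|\le\|z\|$ on the span of $C$, and $\|x\|\le m(x)$ on $C$;*

(ii) *$f(Sx-Sy)\le\kappa\|x-y\|$ whenever $x,y\in C$ and $f$ norms $x-y$;*

(iii) *$m(Sx)\le\phi(m(x))$ for all $x\in C$;*

(iv) *if $x\in C_n$ and $n<N$, then $Sx\in C_{n+1}$ and $m(Sx)=\phi(m(x))$.*

*Proof.* We first work in the space $E$ of Lemma 2.5. Let $\Lambda>0$ be a Lipschitz constant of $\phi$, and let $H$ be the largest norm of the $u_i^*$. Set $\epsilon_0=0$, $\epsilon_N=\kappa/4$ and $\epsilon_{N+1}=1$. Choose $\epsilon_{N-1},\dots,\epsilon_1$ successively, so small that $\Delta_i:=\epsilon_i-\epsilon_{i-1}>0$ and

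$$2\Lambda H\sum_{i=1}^N\frac{\epsilon_{i-1}}{\epsilon_i\Delta_i}\le\frac\kappa4. \tag{2.2}$$

For $1\le i\le N+1$ define

$$\bar u_i=\frac1{\epsilon_i}\sum_{j\le i}\Delta_ju_j,\qquad v_i=\bar u_i-\bar u_{N+1}.$$

Then $v_{N+1}=0$. For $i\le N$ we have $|v_i|\le1+\epsilon_N$ and

$$v_i-v_{i+1}=\Big(1-\frac{\epsilon_i}{\epsilon_{i+1}}\Big)(\bar u_i-u_{i+1}),\qquad |u_i-\bar u_i|\le\frac{2\epsilon_{i-1}}{\epsilon_i}. \tag{2.3}$$

Put $\lambda_i=-u_i^*/\Delta_i$. For $x=\sum_{l=1}^N\xi_lv_l$, direct calculation gives

$$\lambda_i(x)=\sum_{l=1}^N\xi_l-\sum_{l=i}^N\frac{\xi_l}{\epsilon_l},\quad 1\le i\le N. \tag{2.4}$$

If $x=0$, successive differences in (2.4) give $\xi_l=0$ for $l<N$, and then $\xi_N=0$. So $v_1,\dots,v_N$ form a basis of $E$. The $u$-coordinates of each of these vectors sum to $1-\epsilon_N$. By Lemma 2.5,

$$(1-\epsilon_N)|m(z)|\le|z|,\quad z\in E. \tag{2.5}$$

Define the Lipschitz mapping

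$$\begin{aligned}Sx&=\sum_{i=1}^N\phi(\lambda_i(x))(v_i-v_{i+1})\\&=\phi(\lambda_1(x))v_1+\sum_{i=2}^N\big[\phi(\lambda_i(x))-\phi(\lambda_{i-1}(x))\big]v_i.\end{aligned}$$

On $C$, (2.4) gives $\lambda_1\le\dots\le\lambda_N\le m$. Hence $Sx\in C$ and $m(Sx)=\phi(\lambda_N(x))$, which proves (iii). If $x\in C_n$, then $\lambda_i(x)=m(x)$ for $i>n$. This proves (iv).

Now let $x,y\in C$ and $z=x-y$. Since $\phi$ is nondecreasing and $\Lambda$-Lipschitz, (2.3) yields numbers $\mu_i\in[0,\Lambda/\Delta_i]$ such that

$$\begin{aligned}Sx-Sy&=\sum_i\mu_iu_i^*(z)(u_{i+1}-\bar u_i)\\&=\sum_i\mu_i(Q_iz-z)+\sum_i\mu_iu_i^*(z)(u_i-\bar u_i).\end{aligned}$$

By (2.2) and (2.3), the last sum has norm at most $\kappa|z|/4$. Put $t=(\Lambda\sum_{i=1}^N\Delta_i^{-1})^{-1}$, which does not depend on $x,y$. The vector $z+t\sum_i\mu_i(Q_iz-z)$ is a convex combination of $z,Q_1z,\dots,Q_Nz$. Therefore

$$|z+t(Sx-Sy)|\le(1+t\kappa/4)|z|. \tag{2.6}$$

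Choose $\zeta\in(0,\kappa/4]$ with $(1+\zeta)(1+t\kappa/4)\le1+t\kappa$. Embed $E$ in $X$ so that

$$\frac{|z|}{(1+\zeta)(1+\epsilon_N)}\le\|z\|\le\frac{|z|}{1+\epsilon_N},\quad z\in E.$$

Then $\|v_i\|\le1$, and (i) follows from (2.5). By (2.6), $\|z+t(Sx-Sy)\|\le(1+t\kappa)\|z\|$. Applying a functional that norms $z$ gives (ii). □

## 3. Iterative methods, divergence and convergence results

The main theorem is stated under the following conditions.

**(Con 1):** $X_1,X_2,\dots$ are non-superreflexive Banach spaces and $1\le q\le\infty$. The space $Y$ is their $\ell_q$-sum if $q<\infty$, and their $c_0$-sum if $q=\infty$.

**(Con 2):** $k\in(0,1)$, the set $\mathcal N\subset\mathbb N$ is infinite, and $(\varrho_n)_{n\in\mathcal N}$ are positive numbers tending to $0$.

We next write (1.2) with explicit coefficients.

**Algorithm 3.1.** *Take $x_0\in K$, and put $\pi_0=1$ and $n=1$.*

*Step 1. By any rule, select $b_n\ge0$ and $a_{ni}\ge0$ $(0\le i<n)$ with $b_n+\sum_{i<n}a_{ni}=1$.*

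*Step 2. Compute*

$$x_n=b_nx_0+\sum_{i<n}a_{ni}Tx_i,\qquad \pi_n=b_n+\frac12\sum_{i<n}a_{ni}\pi_i.$$

*Increase $n$ by one and repeat.*

Thus $\pi_n$ is the error that the same coefficients produce for the mapping $s\mapsto s/2$, started at $1$. A *prescribed method* consists of coefficients and an infinite set $\mathcal N$ of output indices, all independent of $K$, $T$ and $x_0$. It *succeeds* if $x_n$ tends in norm to the fixed point along $\mathcal N$.

**Theorem 3.2.** *Assume (Con 1) and (Con 2). There are a closed convex subset $K$ of the unit ball of $Y$ and a continuous $k$-strong pseudocontraction $T:K\to K$ with*

$$T0=0,\qquad \|Tx\|\le(1+k)\|x\|,$$

*together with a dense set $D\subset K$ and indices $n_1<n_2<\cdots$ in $\mathcal N$, such that the following holds. For each $x_0\in D$, all sufficiently large $j$, and every choice of coefficients in Algorithm 3.1,*

$$\pi_{n_j}\le\varrho_{n_j}\quad\Longrightarrow\quad\|x_{n_j}\|\ge\delta. \tag{3.1}$$

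*Here $\delta>0$ depends only on $k$ and $q$.*

*Proof.* Put $\kappa=k/5$. Let $L=(1-\kappa/2)^{-1/q}$ if $q<\infty$, and $L=(1-\kappa/2)^{-1}$ if $q=\infty$. Then $1<L<2$. Fix $c\in(0,1/2)$ such that $\gamma:=L(1-2\kappa c)>1$.

Choose positive integers $g_1,n_1,g_2,n_2,\dots$ in this order, with $n_j\in\mathcal N$ increasing, so that the numbers $\eta_j=c\gamma^{-g_j}$ satisfy

$$2^{g_j}\varrho_{n_j}\le\tfrac12,\qquad \eta_{j+1}\le\tfrac12\min\{\eta_j,\,cL^{-n_j}\}. \tag{3.2}$$

Apply Lemma 2.6 in $X_j$ with $N=n_j+1$ and $\phi(s)=Ls^+$. Denote the resulting objects by $v_i^j$, $C_n^j$, $C^j$, $m_j$ and $S_j$.

For $x=(x^j)\in Y$ with all $x^j\in C^j$, write $m_j(x)=m_j(x^j)$. Let $r_j(x)$ be the $\ell_q$-norm of $(m_i(x))_{i\ge j}$. By Lemma 2.6(i),

$$\|x\|\le r_1(x),\qquad |r_j(x)-r_j(y)|\le2\|x-y\|. \tag{3.3}$$

Define

$$K=\{x\in Y: x^j\in C^j\text{ for all }j,\ r_1(x)\le1\},\qquad (Tx)^j=(1-\kappa r_j(x))S_jx^j.$$

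The set $K$ is closed, convex and contained in the unit ball. By Lemma 2.6(i) and (iii),

$$\|(Tx)^j\|\le m_j(Tx)\le Lm_j(x)\le(1-\kappa)^{-2}\|x^j\|\le(1+k)\|x^j\|. \tag{3.4}$$

Each coordinate of $T$ is continuous, and (3.4) controls the tails. Hence $T:K\to Y$ is continuous and $\|Tx\|\le(1+k)\|x\|$.

Next we check that $T(K)\subset K$. Fix $x\in K$ and omit it from the notation. If $q<\infty$, then $m_j^q=r_j^q-r_{j+1}^q$ and $(1-\kappa r_j)^q\le1-\kappa r_j^q$. Thus

$$\sum_jm_j(Tx)^q\le L^q\sum_j(1-\kappa r_j^q)(r_j^q-r_{j+1}^q)\le L^q\int_0^1(1-\kappa s)\,ds=1.$$

If $q=\infty$, then $m_j(Tx)\le L(1-\kappa m_j)m_j\le L(1-\kappa)\le1$.

To verify (1.1), let $f=(f_j)\in Y^*$ norm $z=x-y$. Equality in Hölder's inequality gives $f_j(z^j)=\|f_j\|\|z^j\|$ and $\sum_j\|f_j\|\|z^j\|=\|z\|$. By Lemma 2.6(ii),

$$f_j(S_jx^j-S_jy^j)\le\kappa\|f_j\|\|z^j\|. \tag{3.5}$$

We have

$$(Tx-Ty)^j=(1-\kappa r_j(x))(S_jx^j-S_jy^j)+\kappa(r_j(y)-r_j(x))S_jy^j.$$

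Since $\|(S_jy^j)_j\|\le L$, (3.3) and (3.5) give $f(Tx-Ty)\le(\kappa+2\kappa L)\|z\|\le k\|z\|$.

Let $D$ consist of all $x\in K$ such that $x^j=\eta_jv_1^j$ for all large $j$. To see that $D$ is dense, multiply a point of $K$ by $1-\epsilon$ and replace its coordinates $j\ge J$ by $\eta_jv_1^j$. The new point belongs to $K$ once $2\eta_J\le\epsilon$. Now let $J\to\infty$ and then $\epsilon\to0$.

It remains to prove (3.1). Let $x_0\in D$, and fix $j$ so large that $x_0^i=\eta_iv_1^i$ for all $i\ge j$. By (3.4) and induction, $m_i(x_n)\le L^n\eta_i$ for these $i$. Hence (3.2) gives

$$r_{j+1}(x_n)\le2L^{n_j}\eta_{j+1}\le c,\quad n\le n_j.$$

By Lemma 2.6(iv) and induction, $x_n^j\in C^j_{n+1}$ for $n\le n_j$. Consequently, for $n<n_j$ and $s=m_j(x_n)\in[0,1]$,

$$m_j(Tx_n)=L(1-\kappa r_j(x_n))s\ge L(1-\kappa c-\kappa s)s\ge h(s), \tag{3.6}$$

where $h(s)=\min\{\gamma s,c\}$. The last inequality is immediate for $s\le c$. For $s\ge c$ it follows because $(1-\kappa c-\kappa s)s$ increases on $[0,1]$.

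Define polynomials by $P_0=1$ and

$$P_n(t)=b_n+t\sum_{i<n}a_{ni}P_i(t)=\sum_dp_{nd}t^d.$$

Then $p_{nd}\ge0$, $\sum_dp_{nd}=1$ and $P_n(1/2)=\pi_n$. Put $s_d=\min\{\gamma^d\eta_j,c\}$, so that $s_0=\eta_j$ and $s_{d+1}=h(s_d)$. We claim that

$$m_j(x_n)\ge\sum_dp_{nd}s_d,\quad n\le n_j. \tag{3.7}$$

This holds for $n=0$. Suppose it holds for all smaller indices. Since $h$ is nondecreasing and concave, (3.6) gives

$$m_j(x_n)\ge b_ns_0+\sum_{i<n}a_{ni}h\Big(\sum_dp_{id}s_d\Big)\ge b_ns_0+\sum_{i<n}a_{ni}\sum_dp_{id}s_{d+1},$$

which is (3.7).

Finally, let $n=n_j$ and $\pi_n\le\varrho_n$. By (3.2), $\sum_{d<g_j}p_{nd}\le2^{g_j}\pi_n\le1/2$. Since $s_d=c$ for $d\ge g_j$, (3.7) yields $m_j(x_n)\ge c/2$. Therefore $\|x_n\|\ge c/4=:\delta$. □

**Corollary 3.3.** *Let $k\in(0,1)$, and let $X$ contain an isometric copy of a space $Y$ as in (Con 1).*

(i) *For every prescribed method there is a continuous $k$-strong pseudocontraction of a bounded closed convex set $K\subset X$ for which the method fails on a dense $G_\delta$ set of starting points.*

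(ii) *Let $\underline a_n>0$ and $\sum\underline a_n=\infty$. There are one such mapping and one starting point for which (1.3) does not converge to the fixed point for any steps with $\liminf a_n/\underline a_n>0$, even adaptively chosen ones.*

*This applies to $c_0$, $\ell_1$, $C[0,1]$, $L^1[0,1]$ and $L^\infty[0,1]$ with their usual norms. It also applies to a reflexive, smooth and strictly convex space.*

*Proof.* (i) If $\pi_n\not\to0$ along $\mathcal N$, use $Tx=x/2$ on a segment $[0,v]$ when $k\ge1/2$. For general $k$, use $Tx=kx$. Indeed, $P_n(k)\to0$ would force $p_{nd}\to0$ for each $d$, and hence $\pi_n\to0$. So the method fails for every $x_0\ne0$.

Otherwise, apply Theorem 3.2 with $\varrho_n=\pi_n$. Each $x_n$ depends continuously on $x_0$. Thus the sets

$$\{x_0\in K:\|x_n\|>\delta/2\text{ for some }n\in\mathcal N,\ n\ge J\},\quad J\in\mathbb N,$$

are open and contain $D$. The method fails on their intersection.

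(ii) Take $\mathcal N=\mathbb N$ and $\varrho_n=\exp(-(\sum_{i<n}\underline a_i)^{1/2})$. For (1.3) we have $\pi_n=\prod_{i<n}(1-a_i/2)$, and this is at most $\varrho_n$ for all large $n$. Apply (3.1).

The spaces $c_0$ and $\ell_1$ satisfy (Con 1), and each of the listed function spaces contains one of them isometrically. For the last example, let $Z$ be the $\ell_2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$. Since $n^{1/n}\to1$, the space $c_0$ is finitely representable in $Z$. So $\ell_2(Z)$ satisfies (Con 1), and it is reflexive, smooth and strictly convex. □

The next proposition shows that the hypothesis on the spaces cannot be dropped.

**Proposition 3.4.** *Let $X$ be superreflexive and $k\in(0,1)$. Let $a_n\in[0,1]$ satisfy $a_n\to0$ and $\sum a_n=\infty$. Let $\omega\ge0$ be nondecreasing with $\omega(0+)=0$. Consider all continuous $k$-strong pseudocontractions $T:K\to K$, $K\subset X$, whose fixed point $p$ satisfies*

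$$\|x-p\|\le1,\qquad\|Tx-p\|\le\omega(\|x-p\|),\quad x\in K.$$

*Then (1.3) converges to $p$, uniformly in $K$, $T$ and $x_0$.*

*Proof.* Translate so that $p=0$, and discard finitely many steps so that $a_n<1$. Put $t_0=1$ and $t_{n+1}=t_n/(1-a_n)$. Then $t_n\to\infty$ and $t_{n+1}/t_n\to1$. Let $w$ be the piecewise affine curve with $w(0)=0$ and $w(t_n)=t_nx_n$. Its slope on $(t_n,t_{n+1})$ is $Tx_n$, and it is $1$-Lipschitz.

For $l\le n$, the point $y=(w(t_n)-w(t_l))/t_n$ lies in $(1-t_l/t_n)K\subset K$, and $x_n-y=(t_l/t_n)x_l$. If $f$ norms $x_l$, Lemma 2.4 gives $f(Tx_n)\le k\|x_l\|+\omega(1-t_l/t_n)$. By integration,

$$f(w(t)-w(t_l))\le(t-t_l)\big(k\|x_l\|+\omega(1-t_l/t)\big),\quad t\ge t_l. \tag{3.8}$$

Suppose the assertion fails. Then there are $\epsilon>0$, such curves $w_j$, and $\tau_j\to\infty$ with $\|w_j(\tau_j)\|\ge\epsilon\tau_j$. In an ultrapower of $X$ along a free ultrafilter on $\mathbb N$, define

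$$W(s)=[w_j(s\tau_j)/\tau_j],\qquad\rho(s)=\|W(s)\|.$$

The curve $W$ is $1$-Lipschitz, $\rho(s)\le s$ and $\rho(1)\ge\epsilon$.

For $s>0$, choose $l_j$ with $t_{l_j}/\tau_j\to s$. Taking the ultralimit in (3.8) gives a functional $f$ that norms $W(s)$ and satisfies

$$f(W(s+h)-W(s))\le h\big(k\rho(s)/s+\omega(h/s)\big),\quad h>0.$$

By Lemma 2.3(iii), both $W$ and $\rho$ are differentiable at almost every $s$. The function $\rho-f\circ W$ is nonnegative and vanishes at $s$, so at such a point $\rho'(s)=f(W'(s))\le k\rho(s)/s$. Hence $\rho(s)s^{-k}$ is nonincreasing. It follows that $\epsilon\le\rho(1)\le s^{1-k}$ for all $s\in(0,1)$, a contradiction. □

**Theorem 3.5.** *For a real Banach space $X$ and $1<q<\infty$, the following are equivalent.*

(a) *$X$ is superreflexive.*

(b) *The iteration (1.3), with any $a_n\to0$ such that $\sum a_n=\infty$, converges to the fixed point of every continuous strong pseudocontraction of a bounded closed convex subset of $\ell_q(X)$.*

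(c) *Some prescribed method succeeds for all these mappings and all starting points.*

(d) *There is $N$ with the following property in $X$ itself. Let $T:K\to K$ be a continuous $\frac12$-strong pseudocontraction whose fixed point $p$ satisfies $\|x-p\|\le1$ and $\|Tx-p\|\le2\|x-p\|$ on $K$. Then, from every $x_0\in K$, some choice of coefficients in Algorithm 3.1 gives $\|x_N-p\|\le\frac12$.*

*Proof.* After rescaling, any single continuous strong pseudocontraction satisfies the assumptions of Proposition 3.4 for some $\omega$. That proposition and Lemma 2.3(iii) show that (a) implies (b) and (d). Clearly (b) implies (c), and (c) implies (a) by Corollary 3.3.

Suppose that (a) fails, and let $N$ be given. Apply Lemma 2.6 with $N+1$ vectors, $\kappa=1/4$ and $\phi(s)=s^+$. Take $K=\{x\in C:m(x)\le1\}$, $T=S$ and $x_0=v_1$. The assumptions of (d) hold with $p=0$. By Lemma 2.6(iv), every choice of coefficients gives $m(x_N)=1$, and hence $\|x_N\|\ge3/4$. So (d) fails. □

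Backtracking removes the obstruction. The following rule adapts the classical choice of Euler steps for continuous dissipative equations [15]; compare [19, 20].

**Algorithm 3.6.** *Take $x_0\in K$. Given $x_n$, put $\delta_n=(1+\sum_{i<n}a_i)^{-1}$. Let $a_n$ be the largest $a\in\{\frac12,\frac14,\dots\}$ such that*

$$\|T((1-a)x_n+aTx_n)-Tx_n\|\le\delta_n,$$

*and define $x_{n+1}$ by (1.3).*

**Proposition 3.7.** *In every real Banach space, Algorithm 3.6 converges to the fixed point $p$ of every continuous strong pseudocontraction of a bounded closed convex set.*

*Proof.* Each search terminates by continuity. Suppose $\sum a_n<\infty$. Then $x_n$ converges to some $\bar x\in K$, and $\inf\delta_n>0$. For large $n$ the step $2a_n$ was rejected, although its trial point also tends to $\bar x$. This contradicts continuity at $\bar x$.

Thus $\sum a_n=\infty$ and $\delta_n\to0$. With $d_n=\|x_n-p\|$, (1.1) gives

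$$d_{n+1}\le(1-a_n)d_n+a_n(kd_{n+1}+\delta_n).$$

Apply Lemma 2.2 with $\gamma_n=(1-k)a_n/(1-ka_n)$ and $\mu_n=\delta_n/(1-k)$. □

For a continuous strong pseudocontraction $T:K\to K$, the equation $u'=Tu-u$, $u(0)=x_0$, has a unique global solution in $K$ [15]. Lemma 2.6 shows that its explicit Euler approximations with equal steps need not converge.

**Corollary 3.8.** *There are a continuous strong pseudocontraction $T$ of a bounded closed convex set $K\subset c_0$ and a point $x_0\in K$ such that, for each $t\in(0,1]$, the sequence $((1-\frac tn)I+\frac tnT)^nx_0$ has no norm convergent subsequence.*

*Proof.* Regard $c_0$ as the $c_0$-sum of copies of itself. In the $j$-th copy apply Lemma 2.6 with $N=j+1$, $\kappa=1/2$ and $\phi(s)=\min\{\sqrt{s^+},\sqrt j\,s^+\}$. Put

$$K=\{x\in c_0:x^j\in C^j,\ m_j(x)\le1\text{ for all }j\},\quad Tx=(S_jx^j)_j,\quad x_0=(v_1^j/j)_j.$$

Since $\|S_jx^j\|\le m_j(Tx)\le\sqrt{m_j(x)}\le(2\|x^j\|)^{1/2}$, the mapping $T$ is a continuous self-map of $K$. It is a strong pseudocontraction by (3.5).

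Consider the Euler iterates with step $h=t/n$, and let $r_i^2$ be the value of $m_n$ at the $i$-th iterate, with $r_i\ge0$. Then $r_0=n^{-1/2}\ge h$, and Lemma 2.6(iv) gives

$$r_{i+1}^2=r_i^2+hr_i(1-r_i),\quad i<n.$$

So $r_i$ is nondecreasing, and $r_{i+1}\ge r_i+h/5$ as long as $r_i\le1/2$. Hence $r_n\ge t/5$, and the $n$-th block of the final iterate has norm at least $t^2/50$. This excludes a convergent subsequence. □

We close in the Hilbert space setting of [19]. Ishikawa [11] proved that (1.4) converges for Lipschitz pseudocontractions of compact convex sets whenever

$$0\le\alpha_n\le\beta_n\le1,\qquad\beta_n\to0,\qquad\sum\alpha_n\beta_n=\infty. \tag{3.9}$$

Chidume and Moore [7] treated continuous mappings under an additional summability condition along the iterates. Some additional condition is necessary, even for the ratio $\alpha_n=\beta_n/2$ used in [19].

**Proposition 3.9.** *For each $\nu\in(0,1)$ there are a $\nu$-Hölder pseudocontraction of a rectangle in the Euclidean plane, a starting point, and parameters satisfying (3.9) with $\alpha_n=\beta_n/2$, for which (1.4) does not converge.*

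*Proof.* On $K=[-\eta,\eta]\times[-1,1]$ define

$$g(t,s)=\begin{cases}\frac14s^{1+\nu}\big(1+(t-\eta\sin\log s)^2\big),&s>0,\\ s^2,&s\le0.\end{cases}$$

This function is $C^1$. Uniformly for $s>0$,

$$g_t=\tfrac12s^{1+\nu}(t-\eta\sin\log s),\qquad g_s=\tfrac14s^\nu(1+\nu+O(\eta^2)),$$

$$g_{tt}=\tfrac12s^{1+\nu},\qquad g_{ts}=O(\eta)s^\nu,\qquad g_{ss}=\tfrac14s^{\nu-1}(\nu(1+\nu)+O(\eta^2)).$$

Fix $\eta>0$ so small that, for $s>0$, the Hessian is positive definite and $s^\nu/4\le g_s\le s^\nu$. Then $g$ is convex on both halves of $K$. Being $C^1$, it is convex on $K$.

Thus $T=I-\nabla g$ is a pseudocontraction, and the derivative bounds show that it is $\nu$-Hölder. For $s\le0$ we have $T(t,s)=(t,-s)$. For $s>0$, the first coordinate of $T(t,s)$ lies between $t$ and $\eta\sin\log s$, and the second lies in $[-1,1]$. So $T(K)\subset K$.

Start at a point with $s>0$ and $8s^{1-\nu}<1$. At $(t,s)$ take $\beta=\theta s/g_s$ with $\theta\in\{1,2\}$, and $\alpha=\beta/2$. Then $s^{1-\nu}\le\beta\le8s^{1-\nu}$, and one step of (1.4) leads to

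$$\big(t-\tfrac12\beta^2g_t,\ \ s-\tfrac12(2-\theta)\beta s\big).$$

Repeated steps with $\theta=2$ keep $s$ fixed and drive $t$ geometrically to $\eta\sin\log s$.

Alternate one step with $\theta=1$ and a finite block of steps with $\theta=2$. Make each block so long that it contributes at least $1$ to $\sum\beta_n^2$ and ends with $|t-\eta\sin\log s|\le s$. The lower bound on $\beta$ forces $s_n\downarrow0$, and the upper bound then gives $\beta_n\to0$. Hence (3.9) holds.

Moreover, $\log s_n\to-\infty$ with increments tending to zero. Every point of $[-\eta,\eta]\times\{0\}$ is therefore a cluster point of the iterates. □
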